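# Weakly Submodular Maximization: The Optimal Ratio for Every Density up to One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing $k$ out of $n$ elements so as to maximize a nonnegative, monotone function that is weakly submodular in the sense of [BLY14] and given by a value oracle. The standard greedy algorithm attains the ratio $\frac1{5.95}+o(1)$ [Hau15], and the best published ratio is $0.197$ [SY20].

We give a deterministic algorithm with polynomially many oracle calls and ratio $\alpha(k/n)-4/k$. Here $\alpha$ is an explicit, strictly increasing function with $\alpha(0)\approx0.197$ and $\alpha(\frac12)\approx0.378$. For $k\le n/2$, a randomized algorithm attains $\alpha(k/n)-\varepsilon-O(1/k)$ in expectation with only $O(n/\varepsilon)$ calls. In the same range, $\alpha(k/n)$ is optimal: exceeding it by a constant takes exponentially many calls in $k$.

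## 1 Introduction

Objectives that reward diversity usually violate the law of diminishing returns. The *weakly submodular* functions of [BLY14], later renamed *proportionally submodular*, allow a controlled violation. They include all sums of a monotone submodular function and a metric sum-dispersion.

For monotone functions of this class and a cardinality constraint $k$, [Hau15, Theorem 3.14] shows that the standard greedy algorithm is a $(\frac1{5.95}+o(1))$-approximation. [SY20, Theorem 3.1] raised the constant to $0.197$. Both results need $O(nk)$ oracle calls, and neither profits from the size $n$ of the ground set.

Think of a museum that has room for a quarter of its collection. Even a blind choice shares a quarter of its pieces with the best exhibition, on average. A greedy choice may share none, because a tiny advantage in marginal gain suffices to lead it elsewhere. A good algorithm should give up this free overlap only when the gain is worth it.

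This article determines what can be obtained in this way. For the *density* $c=k/n<1$ let

$$\alpha(c)\coloneqq1-\exp\left(-\int_0^1\frac{3x^2}{(1+(1-c)x)^3-x^3}\,\mathrm dx\right).$$

For nonnegative, monotone, weakly submodular functions we prove the following.

- For all $k<n$, a deterministic algorithm with polynomially many oracle calls has ratio $\alpha(c)-4/k$ (Theorem 3.6).
- For $k\le n/2$, a randomized algorithm with $O(n/\varepsilon)$ calls has expected ratio $\alpha(c)-\varepsilon-O(1/k)$ (Theorem 3.5).
- For $k\le n/2$ and $k\to\infty$, no algorithm with $e^{o(k)}$ calls exceeds $\alpha(c)+o(1)$ (Theorem 4.3). The standard greedy algorithm does not exceed $\alpha(0)+o(1)$ at any of these densities (Proposition 4.4).

| $c$ | $0$ | $1/10$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|---|
| $\alpha(c)$ | 0.197 | 0.222 | 0.267 | 0.298 | 0.378 | 0.574 |

Table 1: Rounded values of $\alpha$, from Lemma A.2. The earlier bounds are $0.168$ [Hau15] and $0.197$ [SY20] at every density.

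Thus the ratio improves at every positive density. For $k=o(n)$ it tends to that of [SY20], and the improvement lies in the linear number of calls. For $k>n/2$ we do not claim optimality.

The closest work on densities concerns monotone *submodular* functions. [FSS24], building on [FNS11], obtain the ratio $1-(1-c)^{1/c}$ and show that it is optimal if $1/c$ is an integer. Their algorithm runs the measured continuous greedy process for a longer time, and its analysis needs no information on the overlap with an optimal solution. In our setting the progress of a step depends nonlinearly on this overlap, which the algorithm must control without being able to observe it.

Section 2 fixes notation and recalls an inequality from [SY20]. Section 3 contains the algorithms and section 4 the matching hardness result. Two calculations are deferred to Appendix A.

## 2 Preliminaries

Throughout, $V$ is a set of $n$ elements and $2\le k<n$. We write $\Delta^ef(A)\coloneqq f(A\cup\{e\})-f(A)$ and call $f$ monotone if all these values are nonnegative. For monotone $f$, let $P^*$ be a set of exactly $k$ elements with $f(P^*)=\mathrm{OPT}\coloneqq\max_{|A|\le k}f(A)$.

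**2.1 Definition (Weakly Submodular, [BLY14])** *$f\colon\mathcal P(V)\to\mathbf R_+$ is weakly submodular if for all $A,B\subseteq V$*

$$|A|f(B)+|B|f(A)\ge|A\cap B|f(A\cup B)+|A\cup B|f(A\cap B).\tag{1}$$

As in [Hau15], the algorithms do not need $f(\varnothing)=0$. The hard instances satisfy it.

**2.2 Remark (Model)** Algorithms access $f$ through a value oracle. Besides the oracle calls, ours perform polynomially many operations on real numbers, including powers. The hardness result restricts only the number of calls.

Let $Q_i(b)\coloneqq3i^2+3ib+b^2-1$. The next inequality is known, and we include a proof for completeness.

**2.3 Proposition ([SY20, Example 1.3])** *Let $f$ be weakly submodular and let $P,T$ be disjoint with $|P|=i\ge1$ and $|T|=b\ge1$. Then*

$$f(P\cup T)-f(P)\le\frac{Q_i(b)}{3i(i+1)}\sum_{u\in T}\Delta^uf(P).$$

*Proof:* Let $F_j$ be the average of $f(P\cup J)$ over the $j$-subsets $J$ of $T$. Apply (1) to $P\cup J\cup\{u\}$ and $P\cup J\cup\{v\}$, and average over $J$ and distinct $u,v\in T\setminus J$. This gives

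$$(i+j)(F_{j+2}-F_{j+1})\le(i+j+2)(F_{j+1}-F_j).$$

By induction, $F_{j+1}-F_j\le\frac{(i+j)(i+j+1)}{i(i+1)}(F_1-F_0)$. Now sum over $j$, using $\sum_{j=0}^{b-1}(i+j)(i+j+1)=bQ_i(b)/3$ and $b(F_1-F_0)=\sum_{u\in T}\Delta^uf(P)$. ∎

The same auxiliary functions govern the algorithms and the hard instances.

**2.4 Definition** *For $c\in[0,1)$ and $x\ge0$ with $cx<1$ let*

$$S(x)\coloneqq1+(1-c)x,\qquad\varphi(x)\coloneqq\frac{3x^2}{S(x)^3-x^3},$$

$$a(x)\coloneqq1-\exp\Big(-\int_0^x\varphi\Big),\qquad R(x)\coloneqq\frac{1-a(x)}{S(x)^3-x^3}.$$

Then $\alpha(c)=a(1)$. This is strictly increasing in $c$, because $\varphi(x)$ is for $x>0$. Differentiation yields

$$a'=3x^2R,\qquad R'=-\frac{3(1-c)S^2}{S^3-x^3}R.\tag{2}$$

In particular, $R$ is positive and decreases from $R(0)=1$.

## 3 Tempered Greedy Algorithms

In this section $f$ is monotone and weakly submodular, and $c=k/n$. Subsection 3.1 introduces a selection rule between the greedy and the uniform choice, and subsection 3.2 tunes it. The two algorithms follow in subsections 3.3 and 3.4.

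### 3.1 The Selection Rule

Sampling in proportion to a power of the marginal gain has been used before, for example in [NT22]. What we need from it is that every element either has a small gain or is likely to be picked.

**3.1 Definition (Tempered Choice)** *For $d_1,\dots,d_m\ge0$ and a temperature $\zeta\ge0$, define a distribution $\pi^\zeta$ on $\{1,\dots,m\}$ as follows.*

- *For $0<\zeta\le1$, $\pi_j^\zeta$ is proportional to $d_j^{1/\zeta}$, and uniform if all $d_j$ vanish.*
- *For $\zeta>1$, $\pi_j^\zeta\coloneqq(1-\frac1\zeta)\frac1m+\frac1\zeta\pi_j^1$.*
- *$\pi^0\coloneqq\lim_{\zeta\downarrow0}\pi^\zeta$ is uniform on the indices of the largest entries.*

**3.2 Lemma** *Let $\zeta>0$ and $\pi=\pi^\zeta$. Let $M\coloneqq(\frac1m\sum_jd_j^{1/\zeta})^\zeta$ if $\zeta\le1$, and $M\coloneqq\frac1m\sum_jd_j$ otherwise. Then*

$$M\le\sum_j\pi_jd_j\qquad\text{and}\qquad d_j\le M(1-\zeta+\zeta m\pi_j)\quad\text{for all }j,$$

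*and the last bracket is nonnegative.*

*Proof:* We may assume $M>0$. For $\zeta\le1$ we have $d_j=M(m\pi_j)^\zeta$. Jensen's inequality gives $\sum_j\pi_jd_j=M\cdot\frac1m\sum_j(m\pi_j)^{1+\zeta}\ge M$. The second claim follows from $x^\zeta\le1-\zeta+\zeta x$.

For $\zeta>1$, both the uniform distribution and $\pi^1$ have mean gain at least $M$. Moreover, $1-\zeta+\zeta m\pi_j=m\pi_j^1=d_j/M$. ∎

To save oracle calls, we also apply the rule to a random sample, as [Mir+15] do with the greedy rule.

**3.3 Lemma (Gain or Hit)** *Let $N$ be a finite set with numbers $d_u\ge0$ for $u\in N$, and let $\zeta\ge0$. Choose an element by applying $\pi^\zeta$ either*

*(a) to the list of all elements of $N$, or*

*(b) to a list of $m$ independent uniform samples from $N$.*

*Let $p_u$ be the overall probability of choosing $u$, and let $g\coloneqq\sum_up_ud_u$. Then for all $T\subseteq N$*

$$\sum_{u\in T}d_u\le g\Big((1-\zeta)|T|+\zeta|N|\sum_{u\in T}p_u+\eta\Big),\tag{3}$$

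*where $\eta=0$ in case (a) and $\eta=\max\{1,\zeta\}|N|/m$ in case (b).*

*Proof:* By continuity we may assume $\zeta>0$. Case (a) follows by summing Lemma 3.2 over $T$.

In case (b), let $M$ be the quantity of Lemma 3.2 for the sample, and let $\bar M\coloneqq\mathbf E[M]$. Then $\bar M\le g$. We claim that for every $u$

$$d_u\le\bar M(1-\zeta+\zeta|N|p_u)+\eta\,p_ud_u,\tag{4}$$

with a nonnegative bracket. Summing (4) over $T$ then proves (3).

First let $\zeta\le1$. We may assume $d_u>0$. Condition on the first sample being $u$, and put $w\coloneqq\pi^\zeta_1$ and $\bar w\coloneqq\mathbf E[w]$ under this condition. By symmetry of the $m$ positions, $m\bar w=|N|p_u$.

Let $M_0$ be the value of $M$ after the first entry is replaced by $0$. It does not depend on the first sample and never exceeds $M$, so its conditional expectation is at most $\bar M$. Also $M_0=M(1-w)^\zeta\ge M(1-w)$. Lemma 3.2 therefore gives $d_u(1-w)\le M_0(1-\zeta+\zeta mw)$, that is,

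$$w\ge\chi(M_0),\qquad\chi(x)\coloneqq\frac{d_u-(1-\zeta)x}{d_u+\zeta mx}.$$

The function $\chi$ is convex and decreasing on $\mathbf R_+$. Hence $\bar w\ge\chi(\bar M)$, or equivalently $d_u(1-\bar w)\le\bar M(1-\zeta+\zeta m\bar w)$. This is (4).

Now let $\zeta>1$, and let $p^1$ denote the probabilities at temperature $1$. The value $\bar M$ is the same at both temperatures. Further, $|N|p_u^1=1-\zeta+\zeta|N|p_u$ and $p_u^1\le\zeta p_u$. So (4) follows from the case $\zeta=1$. ∎

### 3.2 The Temperature Schedule

A uniformly random $i$-set misses $\bar b_i\coloneqq c(n-i)$ elements of $P^*$ on average. We measure our algorithms against this benchmark. For $1\le i<k$ put

$$\kappa_i\coloneqq\frac{3i(i+1)}{\bar b_iQ_i(\bar b_i)},\qquad\rho_i\coloneqq\frac{Q_i'(\bar b_i)}{Q_i(\bar b_i)},\qquad\Gamma\coloneqq\sum_{i=1}^{k-1}\kappa_i.$$

Starting from $\lambda_k\coloneqq0$, define backwards

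$$\lambda_i\coloneqq\Big(1-\frac1{n-i}\Big)\lambda_{i+1}+\kappa_i\Big(\rho_i+\frac1{\bar b_i}\Big),\qquad\zeta_i\coloneqq\frac{c\lambda_{i+1}}{\kappa_i}.\tag{5}$$

All these numbers are nonnegative and depend only on $n$ and $k$. One may read $\lambda_i$ as the worth of one additional element of $P^*$ after $i$ steps. Lemma A.1 shows

$$1-e^{-\Gamma}\ge\alpha(c)-\frac3k.\tag{6}$$

**3.4 Lemma (One Step)** *Let $|P|=i$ with $1\le i<k$, and let $y\coloneqq|P^*\setminus P|-\bar b_i$. Choose an element as in Lemma 3.3, with $N=V\setminus P$, $d_u=\Delta^uf(P)$ and $\zeta=\zeta_i$. Let $g$ be its expected gain and $h$ the probability that it belongs to $P^*$. Then for every $\delta$ with $0<\delta\le\mathrm{OPT}-f(P)$*

$$\frac g\delta\ge\kappa_i+\lambda_{i+1}(y+c-h)-\lambda_iy-\frac{\kappa_i\eta}{\bar b_i}.$$

Observe that $y+c-h$ is the expected value of $y$ after the step, so the terms with $\lambda$ will telescope.

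*Proof:* Let $b\coloneqq|P^*\setminus P|\ge1$ and $\ell\coloneqq(1-\zeta_i)b+\zeta_i(n-i)h+\eta$. Monotonicity, Proposition 2.3 and (3) yield

$$\delta\le f(P\cup P^*)-f(P)\le\frac{Q_i(b)}{3i(i+1)}\,g\ell.$$

In particular $\ell>0$. The function $\ln Q_i$ is concave on $\mathbf R_+$, since

$$Q_i'(x)^2-Q_i(x)Q_i''(x)=2x^2+6ix+3i^2+2>0.$$

We use $x\ge1+\ln x$ and then the tangents of $\ln Q_i$ and $\ln$ at $\bar b_i$:

$$\begin{aligned}\frac g\delta&\ge\kappa_i\,\frac{Q_i(\bar b_i)}{Q_i(b)}\,\frac{\bar b_i}\ell\ge\kappa_i\Big(1-\ln\frac{Q_i(b)}{Q_i(\bar b_i)}-\ln\frac\ell{\bar b_i}\Big)\\&\ge\kappa_i\Big(1-\rho_iy-\frac{\ell-\bar b_i}{\bar b_i}\Big).\end{aligned}$$

Here $\ell-\bar b_i=(1-\zeta_i)y+\zeta_i(n-i)(h-c)+\eta$ and $\kappa_i\zeta_i/\bar b_i=\lambda_{i+1}/(n-i)$. So the right hand side equals

$$\kappa_i-\Big(\kappa_i\rho_i+\frac{\kappa_i}{\bar b_i}-\frac{\lambda_{i+1}}{n-i}\Big)y+\lambda_{i+1}(c-h)-\frac{\kappa_i\eta}{\bar b_i}.$$

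By (5), the large bracket is $\lambda_i-\lambda_{i+1}$. ∎

### 3.3 Linearly Many Oracle Calls

**Algorithm 1:** Tempered Greedy

```
Input: f, k, ε ∈ (0,1]
Output: P_k ⊆ V, |P_k| = k
m ← ⌈n/(εk)⌉
P_1 ← {e} for a uniformly random e ∈ V
for i = 1 to k−1 do
    draw u_1, …, u_m independently and uniformly from V ∖ P_i
    d_j ← f(P_i ∪ {u_j}) − f(P_i) for j = 1, …, m
    draw j by the tempered choice at temperature ζ_i
    P_{i+1} ← P_i ∪ {u_j}
return P_k
```

**3.5 Theorem** *Let $f$ be monotone and weakly submodular, and let $k\le n/2$. Algorithm 1 makes at most $n/\varepsilon+2k$ oracle calls, and*

$$\mathbf E[f(P_k)]\ge\big(\alpha(k/n)-6\varepsilon-O(1/k)\big)\,\mathrm{OPT},$$

*where the hidden constant is absolute.*

*Proof:* There are at most $k(m+1)\le n/\varepsilon+2k$ calls. For the ratio we may assume $k\ge12$.

We first bound the schedule. As $\bar b_i\ge k/2\ge1$, we have $Q_i(\bar b_i)\ge3i(i+1)$ and hence $\kappa_i\le2/k$. Moreover $\rho_i\le2/\bar b_i$, so $\kappa_i(\rho_i+1/\bar b_i)\le12/k^2$. With (5) and $n-i\ge k$, this gives

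$$\lambda_i\le\frac{12}k\le1,\qquad|\lambda_i-\lambda_{i+1}|\le\frac{12}{k^2}.$$

Since $cm\ge1/\varepsilon$, the sampling error in Lemma 3.4 is

$$\frac{\kappa_i\eta}{\bar b_i}=\frac{\max\{\kappa_i,c\lambda_{i+1}\}}{cm}\le\frac{6\varepsilon}k.$$

Let $\delta_i\coloneqq\mathrm{OPT}-f(P_i)\ge0$ and $y_i\coloneqq|P^*\setminus P_i|-\bar b_i$. We claim that $\Psi_i\coloneqq\delta_ie^{\lambda_iy_i}$ satisfies

$$\mathbf E[\Psi_{i+1}\mid P_i]\le\Psi_i\exp\Big(-\kappa_i+\frac{6\varepsilon}k+\frac{312}{k^2}\Big).\tag{7}$$

Condition on $P_i$. If $\delta_i=0$, both sides vanish. Otherwise let $G$ be the gain of the step, and let $X$ indicate that the new element lies in $P^*$. Their expectations are $g$ and $h$, and $y_{i+1}=y_i+c-X$. Write $\lambda\coloneqq\lambda_{i+1}$ and

$$z\coloneqq\kappa_i+\lambda(y_i+c-h)-\lambda_iy_i.$$

Lemma 3.4 gives $g/\delta_i\ge z-6\varepsilon/k$. Since $|y_i|\le k$, we also have $z\le(2+6+12)/k=20/k$. Using $0\le G\le\delta_i$ and $e^{-\lambda X}\le1-\lambda X+\lambda^2/2$, we obtain

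$$\begin{aligned}\mathbf E[(\delta_i-G)e^{-\lambda X}]&\le\delta_i\Big(1-\lambda h+\frac{\lambda^2}2-(1-\lambda)\frac g{\delta_i}\Big)\\&\le\delta_i\exp\Big(-\lambda h-z+\frac{6\varepsilon}k+\frac{72+240}{k^2}\Big).\end{aligned}$$

Multiplication by $e^{\lambda(y_i+c)}$ proves (7).

Finally, $y_1\le c$ gives $\Psi_1\le e^{6/k}\mathrm{OPT}$, and $\lambda_k=0$ gives $\Psi_k=\delta_k$. Hence $\mathbf E[\delta_k]\le e^{-\Gamma+x}\mathrm{OPT}$ with $x\coloneqq6\varepsilon+318/k$. It follows that

$$\mathbf E[f(P_k)]\ge(1-e^{-\Gamma}-x)\,\mathrm{OPT}.$$

Indeed, for $x\le\Gamma$ we have $e^{-\Gamma+x}\le e^{-\Gamma}+x$, and for $x>\Gamma$ the bracket is negative. The theorem follows from (6). ∎

For constant $c$, exceeding the ratio $c$ takes $\Omega(n/\log n)$ calls even for modular functions [Li+22]. So where $\alpha(c)>c$, for instance at $c=\frac14$, the number of calls is optimal up to a logarithmic factor for small fixed $\varepsilon$.

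### 3.4 A Deterministic Algorithm

We borrow from [BF18] the idea of maintaining a distribution of small support explicitly. It applies because the bound in Lemma 3.4 is *linear* in the overlap. Preserving the probability of each single element therefore preserves all we need to know about the unknown set $P^*$.

**Algorithm 2:** Deterministic Tempered Greedy

```
Input: f, k, a target value τ > 0
Output: P ⊆ V, |P| ≤ k
D_1 ← uniform distribution on the pairs ({e}, 0), e ∈ V
for i = 1 to k−1 do
    if f(P) ≥ τ for some pair (P, L) in D_i then return P
    foreach pair (P, L) in D_i do
        d_u ← f(P ∪ {u}) − f(P) for all u ∈ V ∖ P
        split its probability among the pairs
            (P ∪ {u}, L + d_u/(τ − f(P))),  u ∈ V ∖ P,
        by the tempered choice at temperature ζ_i
    D_{i+1} ← a distribution on at most n+2 of the new pairs
              with the same E[L] and the same Pr[u ∈ P] for all u
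return the best set P that occurs in D_k
```

The reduction to $n+2$ pairs is Carathéodory's theorem for the points $(\mathbb 1_P,L)\in\mathbf R^{n+1}$. It can be carried out by Gaussian elimination.

**3.6 Theorem** *Let $f$ be monotone and weakly submodular, and let $k<n$. With $O(n^2k^2\log k)$ oracle calls one can deterministically find a set $P$ with $|P|\le k$ and*

$$f(P)\ge\Big(\alpha(k/n)-\frac4k\Big)\mathrm{OPT}.$$

*Proof:* We first show that for $\tau\le\mathrm{OPT}$, Algorithm 2 returns a set of value at least $(1-e^{-\Gamma})\tau$. This is clear if it stops early, so assume that it does not.

Every pair $(P,L)$ satisfies $\tau-f(P)\le\tau e^{-L}$. This holds initially, and it is preserved because $\delta-d\le\delta e^{-d/\delta}$ for $\delta>0$.

Let $L_i$ and $Y_i$ be the expectations of $L$ and of $|P^*\setminus P|-\bar b_i$ under $D_i$. The reduction of the support changes neither. Apply Lemma 3.4 with $\eta=0$ and $\delta=\tau-f(P)$, and average over $D_i$. This gives

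$$L_{i+1}-L_i\ge\kappa_i+\lambda_{i+1}Y_{i+1}-\lambda_iY_i.$$

Since $L_1=Y_1=\lambda_k=0$, summation yields $L_k\ge\Gamma$. Hence some pair of $D_k$ has $L\ge\Gamma$, and its set has the claimed value.

It remains to find $\tau$. Let $f_2\le\mathrm{OPT}$ be the largest value of a two-element set. Apply Proposition 2.3 to one element of $P^*$ and the remaining $k-1$ elements. As $Q_1(k-1)=k(k+1)$, this shows $\mathrm{OPT}\le k^3f_2$. If $f_2=0$, every feasible set is optimal.

Otherwise, run Algorithm 2 for the $O(k\log k)$ targets $\tau=f_2(1+\frac1k)^j\le k^3f_2$, $j\ge0$, and keep the best result. Each run makes $O(n^2k)$ calls. One target lies in $[(1-\frac1k)\mathrm{OPT},\mathrm{OPT}]$, so (6) completes the proof. ∎

## 4 Optimality

We follow the method of [NW78; Von13] and hide a good set in a function that appears to depend on cardinality only. The main work is to establish (1) for all pairs of sets.

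### 4.1 From Relative Gains to Weak Submodularity

[Hau15, Definition 4.1] introduces diminishing $g$-relative gains as a separate relaxation of submodularity. A continuous version of this property, with $g=|\cdot|^2$, turns out to imply (1).

**4.1 Lemma** *Let $F\ge0$ be a function with Lipschitz gradient on a rectangle $[0,T_1]\times[0,T_2]$. Suppose that*

$$\partial_jF(x)=(x_1+x_2)^2\,U_j(x),\qquad j=1,2,$$

*where $U_1,U_2$ are nonnegative and nonincreasing in both coordinates. Let $O\subseteq V$ and $\theta>0$ be such that $(\theta|V\setminus O|,\theta|O|)$ lies in the rectangle. Then $A\mapsto F(\theta|A\setminus O|,\theta|A\cap O|)$ is monotone and weakly submodular.*

*Proof:* Monotonicity is clear. Let $x,p,q$ be the points that correspond to $A\cap B$, $A\setminus B$ and $B\setminus A$, and let $s_0,s_1,s_2$ be their coordinate sums. Then (1) is equivalent to

$$\begin{aligned}&s_0\big(F(x+p+q)-F(x+p)-F(x+q)+F(x)\big)\\&\qquad\le s_2\big(F(x+p)-F(x)\big)+s_1\big(F(x+q)-F(x)\big).\end{aligned}\tag{8}$$

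This is trivial if some $s_j$ vanishes. Otherwise define $\Phi(\xi,\nu)\coloneqq F(x+\xi p/s_1+\nu q/s_2)$ on $[0,s_1]\times[0,s_2]$. Then

$$\Phi_\xi=(s_0+\xi+\nu)^2\,U,\qquad\Phi_\nu=(s_0+\xi+\nu)^2\,W,$$

where $U$ and $W$ are convex combinations of $U_1$ and $U_2$. In particular, they are nonnegative and nonincreasing in $\xi$ and $\nu$.

As the gradient is Lipschitz, the two mixed derivatives of $\Phi$ exist and agree almost everywhere. Differentiating both identities gives, almost everywhere,

$$\Phi_{\xi\nu}\le2(s_0+\xi+\nu)\min\{U(\xi,0),W(0,\nu)\}.$$

Since $2s_0(s_0+\xi+\nu)\le(s_0+\xi)^2+(s_0+\nu)^2$, it follows that

$$s_0\Phi_{\xi\nu}(\xi,\nu)\le\Phi_\xi(\xi,0)+\Phi_\nu(0,\nu).$$

Integration over $[0,s_1]\times[0,s_2]$ yields (8). ∎

### 4.2 The Hard Functions

Let $k\le n/2$ and $0<\varepsilon\le\frac18$. We use Definition 2.4 with either $c=k/n$ or $c=0$. In both cases $\mu\coloneqq1/(1-c)\le2$. For $t\ge0$ and $0\le o\le1$ with $c(t+o)<1$ put

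$$s\coloneqq t+o,\qquad\sigma\coloneqq\min\{s,\mu(t+\varepsilon)\},$$

$$F(t,o)\coloneqq a(\sigma)+R(\sigma)(s^3-\sigma^3)=1-R(\sigma)\big(S(\sigma)^3-s^3\big).\tag{9}$$

For a $k$-set $O\subseteq V$ let

$$f_O(A)\coloneqq F\Big(\frac{|A\setminus O|}k,\frac{|A\cap O|}k\Big).$$

If $c=k/n$, this leaves out $A=V$. There we set $f_O(V)\coloneqq a(1/c)\coloneqq\lim_{x\uparrow1/c}a(x)$.

**4.2 Proposition** *The function $f_O$ is monotone and weakly submodular, with $f_O(\varnothing)=0$ and $f_O\le1$. Moreover,*

*(i) $f_O(A)=a(|A|/k)$ whenever $|A\cap O|\le c|A|+\varepsilon k$,*

*(ii) $f_O(O)\ge1-4\varepsilon$.*

*Proof:* We have $\sigma=s$ if and only if $o\le cs+\varepsilon$. This gives (i) and $f_O(\varnothing)=0$. If $\sigma<s$, then $S(\sigma)=1+t+\varepsilon>s$. So $F\le1$ everywhere. At $(t,o)=(0,1)$, the bound $R\le1$ gives $F\ge2-(1+\varepsilon)^3\ge1-4\varepsilon$, which is (ii).

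We now check the hypotheses of Lemma 4.1 on the rectangle $[0,\theta(n-k)]\times[0,\theta k]$ for $\theta<1/k$. Monotonicity and (1) then carry over to $f_O$ in the limit $\theta\uparrow1/k$.

By (2), the partial derivatives of (9) with respect to $s$ and $\sigma$ are $3s^2R(\sigma)$ and $R'(\sigma)(s^3-\sigma^3)$. The second one vanishes at $\sigma=s$. So $F$ consists of two smooth pieces whose gradients agree on the dividing line, and its gradient is Lipschitz.

Abbreviate $S=S(\sigma)$, $R=R(\sigma)$ and $D=S^3-\sigma^3$. On both pieces, (2) yields

$$\partial_oF=3s^2R,\qquad\partial_tF=3s^2R\psi,\qquad\psi\coloneqq1-\frac{S^2(s^3-\sigma^3)}{s^2D},$$

with $\psi=1$ where $\sigma=s$.

As $\sigma$ is nondecreasing in $t$ and $o$, the positive factor $R$ is nonincreasing in both. This settles $\partial_oF$, and also $\partial_tF$ on the piece $\sigma=s$. By continuity, it remains to treat $R\psi$ on the piece $\sigma<s$. There

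$$\psi=\frac{(S-s)K}D>0,\qquad K\coloneqq S^2+\frac{\sigma^3(S+s)}{s^2}.$$

If $o$ increases, then $\sigma$ and $S$ stay fixed while $S-s$ and $K$ decrease. So $R\psi$ decreases.

If $t$ increases, then $s$ and $S$ grow at rate $1$ and $\sigma$ grows at rate $\mu$. Hence $S-s$ is constant. With

$$r\coloneqq\sigma/S\in(0,1),\qquad v\coloneqq\sigma/s\in(0,1),\qquad w\coloneqq v(v+r)$$

we find $K=S^2(1+rw)$ and

$$\partial_tK=2S+\frac{3\mu\sigma^2(S+s)}{s^2}-\frac{2\sigma^3S}{s^3}=S(2+3\mu w-2v^3).$$

Further, $\partial_t\ln R=-3S^2/D$ and $\partial_tD=3S^2-3\mu\sigma^2$. Altogether,

$$\begin{aligned}S\,\partial_t\ln(R\psi)&=\frac{2+3\mu w-2v^3}{1+rw}-\frac{6-3\mu r^2}{1-r^3}\\&\le2\left(\frac{1+3w-v^3}{1+rw}-\frac{3(1+r)}{1+r+r^2}\right)\\&=\frac{2(1-v)\big[(1+v+v^2)(1+r+r^2)-3(1+v+r)\big]}{(1+rw)(1+r+r^2)}.\end{aligned}$$

The inequality holds because the first line is increasing in $\mu$ and $\mu\le2$.

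The square bracket is convex in $v$ and in $r$ separately, so its maximum over $[0,1]^2$ is attained at a corner. The corner values are $-2,-3,-3$ and $0$. Hence $R\psi$ is nonincreasing in $t$, as required. ∎

**4.3 Theorem** *Let $k\le n/2$ and $0<\varepsilon\le\frac18$. Consider a possibly randomized algorithm that makes at most $e^{\varepsilon^2k}$ oracle calls and returns a set $P$ with $|P|\le k$. Then there is a monotone, weakly submodular $f$ on $n$ elements, with $f(\varnothing)=0$ and $\mathrm{OPT}>0$, such that*

$$\mathbf E[f(P)]\le\big(\alpha(k/n)+4\varepsilon+4e^{-\varepsilon^2k}\big)\,\mathrm{OPT}.$$

*Proof:* Take $c=k/n$ and a uniformly random $k$-set $O$. For fixed $A$, the variable $|A\cap O|$ is hypergeometric with $k$ draws and mean $c|A|$. Hoeffding's inequality for sampling without replacement [Hoe63] states that

$$\mathbf P\big[|A\cap O|>c|A|+\varepsilon k\big]\le e^{-2\varepsilon^2k}.$$

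Fix the random bits of the algorithm and run it on $f_0(A)\coloneqq a(|A|/k)$, which is itself monotone and weakly submodular by (2) and Lemma 4.1. Its queries and its output are at most $2e^{\varepsilon^2k}$ sets that do not depend on $O$.

By Proposition 4.2(i), with probability at least $1-2e^{-\varepsilon^2k}$ the functions $f_O$ and $f_0$ agree on all these sets. In that event the run on $f_O$ is identical, and its output has value at most $a(1)=\alpha(c)$. Otherwise the value is at most $1$.

Averaging over the random bits, we find an $O$ with $\mathbf E[f_O(P)]\le\alpha(c)+2e^{-\varepsilon^2k}$. The claim follows from $\mathrm{OPT}\ge1-4\varepsilon$, because $(1-4\varepsilon)^{-1}\le1+8\varepsilon\le2$ and $\alpha(c)\le\alpha(\frac12)<\frac12$. ∎

The same functions show that our improvement cannot come from a better analysis of the standard greedy algorithm, which always adds an arbitrary element of largest marginal gain.

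**4.4 Proposition** *For all $k\ge8$ and $n\ge2k$, the worst-case ratio of the standard greedy algorithm on monotone, weakly submodular functions is at most $\alpha(0)/(1-4/k)$.*

*Proof:* Take $f_O$ with $c=0$ and $\varepsilon=1/k$. By Proposition 4.2(i), all remaining elements have the same marginal gain at any set disjoint from $O$. So the algorithm may pick $k$ elements outside $O$, which have value $\alpha(0)$. On the other hand, $f_O(O)\ge1-4/k$. ∎

**4.5 Remark (Local Formulation)** Section 3 uses (1) only when $|A\setminus B|=|B\setminus A|=1$. This is a special case of the local inequality (6) of [Hau15]. The hard functions satisfy (1) in full. Hence, for monotone functions and $k\le n/2$, the local and the global definition lead to the same asymptotically optimal ratio.

**4.6 Remark (Open Problem)** Theorem 3.6 holds at all densities, but the proof of Proposition 4.2 needs $\mu\le2$, that is, $c\le\frac12$. We leave open the optimal ratio for $k>n/2$.

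## A Mathematical Tools

**A.1 Lemma** *For $c=k/n<1$ and $\Gamma$ as in subsection 3.2, we have $1-e^{-\Gamma}\ge\alpha(c)-3/k$.*

*Proof:* We have $bQ_i(b)\le(i+b)^3-i^3$ and $i+\bar b_i=kS(i/k)$. Hence $\kappa_i\ge\frac1k\varphi(i/k)$. The function

$$\varphi(x)=\frac3{(1-cx)\big(1+S(x)/x+S(x)^2/x^2\big)}$$

is increasing, because $S(x)/x$ is decreasing. So $\Gamma\ge\int_0^{1-1/k}\varphi$, which means $1-e^{-\Gamma}\ge a(1-\frac1k)$. Finally, (2) gives $a'\le3$ on $[0,1]$. ∎

**A.2 Lemma (Closed Form)** *For $0\le c<1$ and $\beta\coloneqq1-c$,*

$$1-\alpha(c)=(1-c)^{1/c}\exp\left(\frac{(1+\frac\beta2)\ln(\beta^2+3\beta+3)-\sqrt3\,\beta\arctan\frac{\sqrt3}{3+2\beta}}{1+\beta+\beta^2}\right),$$

*where $(1-c)^{1/c}$ is read as $1/e$ for $c=0$.*

*Proof:* By continuity we may assume $c>0$. Substitute $r=x/S(x)$ and use $\frac{3r^2}{1-r^3}=\sum_{\omega^3=1}\frac1{\omega-r}$. Partial fractions give, with principal logarithms,

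$$\int_0^1\varphi=\int_0^{1/(1+\beta)}\frac{3r^2\,\mathrm dr}{(1-r^3)(1-\beta r)}=-\sum_{\omega^3=1}\frac{\ln(1+\beta-\bar\omega)}{1-\beta\omega}.$$

In the last sum, the term for $\omega=1$ is $\frac1c\ln(1-c)$. The other two terms are conjugate and add up to the stated exponent. ∎
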